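# The Bounded Bayesian Without Martingale Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who cannot compute a Bayesian mixture may instead keep one model and replace it whenever her search turns up a more probable one. Laskey (1992) showed that the resulting forecasts are asymptotically correct if the model space is finite, contains the correct model, and is searched so that each model is visited infinitely often. This paper derives that theorem from two telescoping sums. The proof uses no martingale convergence theorem, no limiting posterior probabilities, and no ranking of the models. It applies unchanged to countably many models, requires repeated visits only to the correct one, and yields a bound on the expected number of poor forecasts.

## 1 INTRODUCTION

Why should an agent who only ever compares two models come to forecast as well as one who weighs them all? Laskey (1992, Theorem 3) proved that she does, for a search and revision process called SR. The purpose of this paper is to give a simpler reason.

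Laskey's argument, the only earlier proof I know, proceeds through limits. The martingale convergence theorem is applied to every likelihood ratio and to their weighted sum, which gives each model a limiting posterior probability. The two largest distinct limits are identified. Finiteness of the model space supplies a time after which every posterior probability differs from its limit by less than half the gap between these two. Finally, the search is shown to become trapped among the models with the largest limit.

The closest related work concerns an agent who can always find the most probable model. Poland and Hutter (2005) and Hutter (2009) established convergence of that agent's forecasts for countable model spaces. Their results do not cover SR. They depend on the chosen model being at least as probable as the correct one, whereas SR may be holding a model the data have already refuted.

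My approach is to ask only whether the current model is at least *half* as probable as the correct one. One telescoping sum shows that models meeting this standard make, between them, only finitely many errors of any given size. A second shows that the current model eventually meets the standard for good. Together these prove the theorem.

Both sums have antecedents. The first is the logarithmic argument of Solomonoff (1978), which I apply to the mixture of each model with the correct one. The second is a crossing count in the manner of Doob (1953), arranged as a switch between two supermartingales (cf. Neveu, 1975). It uses the observation of Poland and Hutter (2005, Lemma 4 and Proposition 5) that the weight outside the most probable model is a supermartingale. What I add is that this observation holds for any agent who never trades down, so that counting the crossings of one interval by one process can replace the whole analysis of limits. Everything needed is proved in the Appendix from elementary properties of conditional expectation.

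## 2 THE FORECASTING PROBLEM

Let $\mathcal H_0\subset\mathcal H_1\subset\cdots$ be $\sigma$-fields describing what the agent knows at successive times. In period $t\ge1$ she observes an $\mathcal H_t$-measurable outcome $X_t$ with finitely many possible values. She may observe arbitrary other information as well.

The models are indexed by a finite or countable set $\Omega$. Model $\omega$ supplies an $\mathcal H_{t-1}$-measurable probability distribution $P_\omega(\cdot\mid\mathcal H_{t-1})$ for $X_t$, in which zero probabilities are allowed. Its prior probability is $\alpha_{\omega0}>0$, where $\sum_\omega\alpha_{\omega0}=1$. The likelihood of $\omega$ and the mixture forecast of the observed outcome are

$$\lambda_{\omega t}=\prod_{k=1}^tP_\omega(X_k\mid\mathcal H_{k-1}),\qquad P(X_t\mid\mathcal H_{t-1})=\frac{\sum_\omega\alpha_{\omega0}\lambda_{\omega t}}{\sum_\omega\alpha_{\omega0}\lambda_{\omega,t-1}}.\tag{1}$$

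One model $\omega^*$, unknown to the agent, is correct. The phrase "under $P_{\omega^*}$" refers to any law for the whole history under which $X_t$ has conditional distribution $P_{\omega^*}(\cdot\mid\mathcal H_{t-1})$ for every $t$. Probabilities and expectations are taken under this law unless I say otherwise. The *mixture distribution* is obtained by first drawing $\omega^*$ from the prior.

Write $\alpha=\alpha_{\omega^*0}$, and define

$$r_t(\omega)=\frac{P_\omega(X_t\mid\mathcal H_{t-1})}{P_{\omega^*}(X_t\mid\mathcal H_{t-1})},\qquad w_t(\omega)=\frac{\alpha_{\omega0}\lambda_{\omega t}}{\alpha\,\lambda_{\omega^*t}}.\tag{2}$$

The denominators are positive with probability 1. The ratio $r_t(\omega)$ compares the forecast of $\omega$ with the correct forecast, and $w_t(\omega)$ is the posterior odds of $\omega$ relative to $\omega^*$. Note that $w_t(\omega)=w_{t-1}(\omega)r_t(\omega)$, that $w_t(\omega^*)=1$, and that $\sum_\omega w_0(\omega)=1/\alpha$.

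## 3 SEARCH AND REVISION

### 3.1 BEHAVIOR OF THE POSTERIOR ODDS

A model with negligible odds may go on forecasting badly forever. Adding 1 to the odds discounts such models automatically. Let

$$s_t(\omega)=\frac{1+w_t(\omega)}{1+w_{t-1}(\omega)},\qquad g(s)=s-1-\log s.\tag{3}$$

The function $g$ decreases strictly to $g(1)=0$ and then increases strictly. It is therefore nonnegative, and $g(s)\to0$ forces $s\to1$.

*Lemma 1:* $\displaystyle E\sum_{t\ge1}\sum_{\omega\in\Omega}g(s_t(\omega))\le1/\alpha.$

Lemma 1 says that all the models share one finite budget for errors made while their odds are appreciable. It does not involve the search.

### 3.2 CONVERGENCE OF THE FORECASTS

The SR agent holds a current model $c_t$ and an alternate model $a_t$, both $\mathcal H_t$-measurable. (Laskey writes $\omega_{ct}$ and $\omega_{at}$.) The initial model and the alternates may be generated in any manner. For $t\ge1$, the model $c_t$ is whichever of $c_{t-1}$ and $a_{t-1}$ has the larger value of $\alpha_{\omega0}\lambda_{\omega t}$, with ties going to $c_{t-1}$. The odds $v_t=w_t(c_t)$ of the current model thus satisfy

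$$v_t=\max\{w_t(c_{t-1}),\,w_t(a_{t-1})\}.\tag{4}$$

Imagine an observer who knows $\omega^*$. He begins to trust the agent when $v_t$ reaches 1, and continues to trust her until it falls below $1/2$. Formally, let $I_0=0$, and for $t\ge1$ let

$$I_t=\begin{cases}1&\text{if }v_t\ge1\\0&\text{if }v_t<1/2\\I_{t-1}&\text{otherwise.}\end{cases}\tag{5}$$

Let $N$ be the number of times trust is lost, that is, the number of $t$ with $I_{t-1}=1$ and $I_t=0$.

*Lemma 2:* $E[N]\le2/\alpha$.

Every visit to $\omega^*$ restores trust, and by Lemma 2 trust is lost only finitely often. From some time on, then, the agent's errors are all charged to the budget of Lemma 1. This gives the main result.

*Theorem 3:* With probability 1 under $P_{\omega^*}$, if $a_t=\omega^*$ for infinitely many $t$, then

$$\frac{P_{c_t}(X_t\mid\mathcal H_{t-1})}{P_{\omega^*}(X_t\mid\mathcal H_{t-1})}\to1\qquad\text{and}\qquad\frac{P_{c_{t-1}}(X_t\mid\mathcal H_{t-1})}{P_{\omega^*}(X_t\mid\mathcal H_{t-1})}\to1.\tag{6}$$

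Laskey's Theorem 3 is the first limit, in the case where $\Omega$ is finite and every model is visited infinitely often. Under her indexing, which I have kept, $c_t$ is chosen after $X_t$ is seen. The second limit covers the forecast the agent can announce beforehand.

The comparison with the mixture follows from the same estimates.

*Corollary 4:* Suppose that under the mixture distribution every model is visited infinitely often with probability 1. Then, with probability 1 under that distribution,

$$P_{c_t}(X_t\mid\mathcal H_{t-1})-P(X_t\mid\mathcal H_{t-1})\to0,\tag{7}$$

and the same holds with $c_{t-1}$ in place of $c_t$.

In particular the difference converges in probability, which is Laskey's Corollary 4.

### 3.3 THE NUMBER OF POOR FORECASTS

Laskey raised the question of how SR performs in the shorter term. Because the two lemmas are explicit inequalities, they give a bound as soon as the search finds the correct model at a guaranteed rate.

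*Corollary 5:* Suppose that $\Pr[a_t=\omega^*\mid\mathcal H_{t-1}]\ge p>0$ for all $t\ge1$, and let $0<\varepsilon\le1$. The expected number of periods in which $|r_t(c_{t-1})-1|\ge\varepsilon$ is at most

$$\frac1\alpha\left(\frac{32}{\varepsilon^2}+\frac6p\right).\tag{8}$$

The first term accounts for errors made by plausible models. The second accounts for time spent waiting for the search to replace an implausible one.

## 4 THE ROLE OF MARTINGALE CONVERGENCE

It is instructive to see what happens if one is willing to quote Doob's theorem that a nonnegative supermartingale has a finite limit with probability 1. The ranking of models is still unnecessary, because the argument of Poland and Hutter (2005, Proposition 5) can be carried over to SR.

Let $\Omega$ be finite. The opening of the Appendix shows that each $w_t(\omega)$ is a nonnegative supermartingale, and that $\sum_\omega w_t(\omega)-v_t$ is one too. Hence $v_t$ converges, and infinitely many visits to $\omega^*$ make its limit at least 1. Since also $\max_\omega|w_t(\omega)-w_{t-1}(\omega)|\to0$, the ratio $w_t(\omega)/w_{t-1}(\omega)$ tends to 1 along both $\omega=c_t$ and $\omega=c_{t-1}$. This is (6).

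That version is brief because the quoted theorem does the counting. Its usual proof bounds the crossings of every rational interval, and it is invoked here for $|\Omega|+1$ processes. The proof below shows how little of this is needed. It counts crossings of $[1/2,1]$ by $v_t$ alone, and never shows that any model's odds converge.

## A APPENDIX: PROOFS

An adapted integrable sequence $Y_t$ is a *supermartingale* if $E[Y_t\mid\mathcal H_{t-1}]\le Y_{t-1}$. Only this definition is used. Let

$$M_t=\sum_\omega w_t(\omega),\qquad D_t=M_t-v_t$$

be the total odds of all models and of the models other than the current one.

The conditional expectation $E[r_t(\omega)\mid\mathcal H_{t-1}]$ is the sum of $P_\omega(x\mid\mathcal H_{t-1})$ over those $x$ with $P_{\omega^*}(x\mid\mathcal H_{t-1})>0$, so it is at most 1. Thus each $w_t(\omega)$ is a nonnegative supermartingale, and so is their sum $M_t$, with $M_0=1/\alpha$. The same is true of $D_t$. For (4) gives $v_t\ge w_t(c_{t-1})$, and $c_{t-1}$ is $\mathcal H_{t-1}$-measurable, so

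$$E[D_t\mid\mathcal H_{t-1}]\le\sum_{\omega\ne c_{t-1}}E[w_t(\omega)\mid\mathcal H_{t-1}]\le D_{t-1}.\tag{A-1}$$

*Proof of Lemma 1:* Let $Y_t\ge1$ be a supermartingale with $Y_0$ constant. Each ratio $Y_t/Y_{t-1}$ has expectation at most 1, and the logarithms of the ratios telescope. Therefore

$$E\sum_{t=1}^ng(Y_t/Y_{t-1})\le\log Y_0-E\log Y_n\le\log Y_0.\tag{A-2}$$

Take $Y_t=1+w_t(\omega)$, for which $\log Y_0\le w_0(\omega)$. Let $n\to\infty$ and sum over $\omega$. ∎

*Proof of Lemma 2:* Let $\Phi_t=I_t(D_t+1)+(1-I_t)M_t$, so that $\Phi_t\ge0$ and $\Phi_0=1/\alpha$. Let $L_t$ be the indicator that trust is lost at time $t$. Then

$$\Phi_t+\tfrac12L_t\le I_{t-1}(D_t+1)+(1-I_{t-1})M_t.\tag{A-3}$$

Indeed, this is an equality if $I_t=I_{t-1}$. It reads $1\le v_t$ if trust is gained, and $v_t+\frac12\le1$ if trust is lost. Since $D_t$ and $M_t$ are supermartingales, the right side has conditional expectation at most $\Phi_{t-1}$ given $\mathcal H_{t-1}$. Hence $\frac12E[L_t]\le E[\Phi_{t-1}]-E[\Phi_t]$, and summing over $t$ gives $\frac12E[N]\le1/\alpha$. ∎

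*Proof of Theorem 3:* With probability 1, both $N$ and the double sum in Lemma 1 are finite. Fix such a realization on which $\omega^*$ is visited infinitely often.

By (4), $I_t=1$ whenever $a_{t-1}=\omega^*$. Since $N$ is finite, $I_t=1$ for all large $t$, and so $v_t\ge1/2$ for all large $t$. Since the double sum is finite, $s_t(c_t)\to1$ and $s_t(c_{t-1})\to1$. Substituting $w_t=w_{t-1}r_t$ in (3) now gives

$$\frac1{r_t(c_t)}-1=\left(\frac1{s_t(c_t)}-1\right)\left(1+\frac1{v_t}\right)\to0,\tag{A-4}$$

$$r_t(c_{t-1})-1=\bigl(s_t(c_{t-1})-1\bigr)\left(1+\frac1{v_{t-1}}\right)\to0.\tag{A-5}$$

These are the two limits in (6). ∎

This completes the proof of the main theorem. The remaining proofs concern its corollaries.

*Proof of Corollary 4:* Since $M_t\ge w_t(\omega^*)=1$, inequality (A-2) applies to $M_t$. Together with (1), it shows that with probability 1 under $P_{\omega^*}$,

$$\frac{P(X_t\mid\mathcal H_{t-1})}{P_{\omega^*}(X_t\mid\mathcal H_{t-1})}=\frac{M_t}{M_{t-1}}\to1.$$

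Because $\alpha>0$, the visiting assumption holds with probability 1 under $P_{\omega^*}$, and so does (6). Subtract the limit above from either limit in (6) and multiply by $P_{\omega^*}(X_t\mid\mathcal H_{t-1})\le1$. This gives both forms of (7) with probability 1 under each $P_{\omega^*}$, and hence under the mixture distribution. ∎

*Proof of Corollary 5:* First count the periods with $I_{t-1}=1$ and $|r_t(c_{t-1})-1|\ge\varepsilon$. In these $v_{t-1}\ge1/2$, so the identity in (A-5) gives $|s_t(c_{t-1})-1|\ge\varepsilon/3$. Since $g(1)=g'(1)=0$ and $g''\ge9/16$ on $(0,4/3]$, we have $g(1\pm\varepsilon/3)\ge\varepsilon^2/32$. Each such period therefore contributes at least $\varepsilon^2/32$ to the sum in Lemma 1, and their expected number is at most $32/(\alpha\varepsilon^2)$.

It remains to count the times $t\ge0$ with $I_t=0$. The event $a_{t+1}=\omega^*$ has probability at least $p$ given $\mathcal H_t$, and it forces $I_{t+2}=1$. Trust is gained at most $N+1$ times, and each gain accounts for at most two values of $t$ with $I_t=0$ and $I_{t+2}=1$. Thus

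$$p\sum_{t\ge0}\Pr[I_t=0]\le\sum_{t\ge0}\Pr[I_t=0,\ I_{t+2}=1]\le2(E[N]+1)\le6/\alpha.$$

Adding the two counts gives (8). ∎
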